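# When Does a Projected Critic Lead an SPSA Actor to the Optimal Policy?

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Abdulla and Bhatnagar describe as ideal a recursion for stopping-time Markov decision processes in which a look-up table actor takes simultaneous perturbation differences of a fixed projection of the cost-to-go. We determine when this recursion is guaranteed to reach the optimal cost. Our problems have $n$ states, stop under every policy, and have smooth convex costs and affine transition probabilities in a scalar action. We give a necessary and sufficient condition that involves only the projection and the transition graph, with no term for approximation error. We then prove that least-squares polynomials with $K\le\sqrt n$ coefficients meet this condition on birth-death problems. The proof rests on an inequality of Fejér–Jackson type for discrete Chebyshev polynomials. On general graphs, no fixed rank-$K$ projection that reproduces quadratics meets the condition once $n\ge256(K+1)^4$. However, for every problem and every feature matrix without a zero row, policy-dependent least-squares weights exist that restore convergence to the optimum.

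**Keywords**

Stopping-time Markov decision processes, actor-critic algorithms, simultaneous perturbation, linear function approximation, discrete orthogonal polynomials.

## I. Introduction

An approximate critic usually costs the actor some accuracy. Guarantees for actor-critic methods with linear critics typically contain a term for the approximation error (cf. [2], [3]). Compatible features remove this term [4], [5], but call for one feature per actor parameter. For a look-up table actor, this amounts to one feature per state.

Simultaneous Perturbation Stochastic Approximation (SPSA) [6] uses the critic differently. Two perturbed policies are evaluated, and each state adjusts its action according to the difference between its two costs-to-go [7]. Section IV of [1] considers replacing these costs by linear approximations. It argues that temporal-difference (TD) critics are unsuitable, because their projection changes with the policy. It then writes down, as the ideal alternative, the recursion with a policy-independent projection. That recursion is not analyzed in [1], whose implemented algorithms project the gradient estimate instead.

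We ask whether the ideal recursion finds the optimal policy, a question we have not found treated elsewhere. It turns out that the projection adds no error term to the limiting mean update. It multiplies the *true* improvement direction at each state by a scalar. When these scalars are positive the actor reaches the exact optimum, however poor the fit. When one is negative the actor can converge to the worst policy. The task is to control their signs.

### A. Outline of article and Notation

Section II gives the criterion for a fixed critic. Section III contains the main result, on polynomial critics for birth-death problems. Section IV treats general problems and policy-dependent weights. Section V applies the results to flow control, and Section VI concludes.

The states are $S=\{1,\dots,n\}$, with $n\ge2$. A policy $\theta$ chooses $\theta(i)$ from a compact interval $U_i$ of positive length, and $\Gamma$ denotes truncation into $U=\prod_iU_i$. Action $z$ in state $i$ costs $c_i(z)$ and leads to $j$ with probability $p_{ij}(z)$. With the remaining probability the process stops. Throughout, a *problem* is a model satisfying two assumptions.

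*Assumption 1:* Under every $\theta\in U$ and from every state, the process stops w.p. 1.

*Assumption 2:* Each $c_i$ is convex and continuously differentiable, and each $p_{ij}$ is affine.

Assumption 2 covers rate control of uniformized queues, as well as randomization between two actions. A problem is *birth-death* if $p_{ij}\equiv0$ for $|i-j|>1$.

Write $c_\theta$ and $P_\theta$ for the cost vector and transition matrix. Put $N(\theta)=(I-P_\theta)^{-1}$, so that the cost-to-go is $V(\theta)=N(\theta)c_\theta$. With $\partial_i=\partial/\partial\theta(i)$ and $e_i$ the $i$-th unit vector, differentiating $V=c_\theta+P_\theta V$ gives

$$\partial_iV=q_i\,Ne_i,\qquad q_i(\theta)=c_i'(\theta(i))+\sum_jp_{ij}'(\theta(i))V_j(\theta).\tag{1}$$

Let $J=\sum_jV_j$. Then $\partial_iJ=(\mathbf 1^TNe_i)q_i$, and the factor $\mathbf 1^TNe_i$ is bounded and at least 1.

Suppose $\theta$ is a stationary point of $J$ on $U$, so that $q_i(\theta)(z-\theta(i))\ge0$ for all $i$ and $z\in U_i$. By Assumption 2, for every $\theta'$,

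$$V(\theta')-V(\theta)=N(\theta')\left[c_{\theta'}+P_{\theta'}V(\theta)-V(\theta)\right]\ge0.$$

This standard argument shows that stationary points are optimal from every state. We denote their cost-to-go by $V^*$.

A feature matrix $\Phi$ is $n\times K$ and has full column rank. For positive weights $w$ and $W=\operatorname{diag}(w)$, let $\Pi_w=\Phi(\Phi^TW\Phi)^{-1}\Phi^TW$. Uniform weights give the orthogonal projection $\Pi$ used in [1].

## II. Fixed Critics: A Criterion for Optimality

We first compare the setting with the closest earlier work and state its limitations.

- The SPSA actor of [7] has a look-up table critic. Those of [8] and [9] take differences of a linear TD critic at one start state. Here each state uses its own component of the critic, so the mean update need not be a gradient.
- The method of [10] takes finite differences of a fitted action-value function. Its bound on the gradient error contains the representation error of the critic. Our conditions contain no such quantity.
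- Our critic is fitted to complete trajectories, and our actor stores $n$ numbers. We do not treat parametrized actors or rates of convergence.

Let $M$ be an $n\times n$ matrix, the case of interest being $M=\Pi$. The step-sizes satisfy

$$a_k,\delta_k>0,\qquad\delta_k\to0,\qquad\sum_ka_k=\infty,\qquad\sum_k(a_k/\delta_k)^2<\infty.$$

Iteration $k$ of the algorithm is as follows.

- Draw a vector $\Delta_k$ of independent fair signs, and put $\theta_k^\pm=\Gamma(\theta_k\pm\delta_k\Delta_k)$.
- **Critic:** Under each of $\theta_k^\pm$, simulate one trajectory from every state. With $Y_k^\pm$ the vectors of total costs, form $MY_k^\pm$.
- **Actor:** With $\circ$ denoting the component-wise product, set

$$\theta_{k+1}=\Gamma\Big(\theta_k-\frac{a_k}{2\delta_k}\,(MY_k^+-MY_k^-)\circ\Delta_k\Big).\tag{2}$$

For $M=\Pi$, the critic needs to accumulate only the $K$-vectors $\Phi^TY_k^\pm$.

By (1), $\partial_i(MV)_i=g_iq_i$, where

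$$g_i=(MN)_{ii}.$$

We call $g_i$ the *gain* at state $i$. The following lemma adapts the ODE method of [11].

*Lemma 1:* In (2), allow $M$ to be replaced by uniformly bounded matrices $M_k$, each determined before $\Delta_k$ is drawn. Suppose that $(M_kN(\theta_k))_{ii}$ is bounded below by a positive constant for all $i,k$. Then $V(\theta_k)\to V^*$ w.p. 1.

*Proof:* Write $\theta_k^\pm=m_k\pm\delta_k\,\sigma_k\circ\Delta_k$. Here $m_k$ and $\sigma_k$ do not depend on $\Delta_k$, and $\sigma_{k,i}\in[\frac12,1]$ for large $k$. Since $V$ is continuously differentiable on the compact set $U$,

$$\frac{V(\theta_k^+)-V(\theta_k^-)}{2\delta_k}=\sum_j\sigma_{k,j}\Delta_k(j)\,\partial_jV(\theta_k)+o(1)$$

uniformly. Averaging over $\Delta_k$ and using (1), we may write (2) as

$$\theta_{k+1}(i)=\Gamma_i\big(\theta_k(i)-a_k[s_{k,i}\,\partial_iJ(\theta_k)+o(1)]+\zeta_{k,i}\big).$$

For large $k$, the $s_{k,i}$ lie in a fixed interval $[\underline s,\bar s]\subset(0,\infty)$. The $\zeta_k$ are martingale differences. The second moments of the stopping time are the entries of $(2N-I)N\mathbf 1$, which are bounded on $U$. Hence $E|\zeta_k|^2=O(a_k^2/\delta_k^2)$, and $\sum_k\zeta_k$ converges w.p. 1. Fix a sample path on which it does.

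Interpolate the iterates linearly, placing $\theta_k$ at time $\sum_{l<k}a_l$. For a truncated scalar recursion $x_{l+1}=\Gamma_i(x_l+y_l)$, induction gives

$$|x_l-x_k|\le\max_{k\le r\le l}|y_r+\dots+y_{l-1}|.$$

The interpolated path is therefore asymptotically Lipschitz. Choose times along which $J(\theta_k)$ tends to $\bar J=\limsup_kJ(\theta_k)$. By the Arzelà–Ascoli theorem, a subsequence of the unit-length segments ending at these times converges uniformly to a Lipschitz path $x:[-1,0]\to U$. This path satisfies $J(x(t))\le\bar J=J(x(0))$.

Where $x_i$ is interior to $U_i$, truncation is inactive, so $\dot x_i\in-[\underline s,\bar s]\,\partial_iJ(x)$ almost everywhere. On the set where $x_i$ is an endpoint, $\dot x_i=0$ almost everywhere. Thus $\frac{d}{dt}J(x)\le-|\dot x|^2/\bar s$, which forces $x$ to be constant.

Suppose that $\partial_iJ(x)>0$ and $x_i$ is above its lower endpoint. Truncation can then only lower this coordinate, so $x_i(0)-x_i(-1)\le-\underline s\,\partial_iJ(x)<0$, a contradiction. The opposite sign is symmetric. Hence $x$ is stationary and $\bar J=\min J$. Since $V\ge V^*$ on $U$, the lemma follows. □

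Let $\mathcal G$ be a directed graph on $S$. A problem *lives on* $\mathcal G$ if all its transitions between distinct states follow edges of $\mathcal G$. Call $M$ *exact on* $\mathcal G$ if (2) gives $V(\theta_k)\to V^*$ w.p. 1 for every such problem and every $\theta_0$.

A set $D\subseteq S$ is *rooted at* $i$ if it contains $i$ and each of its states has a directed path to $i$ within $D$. Define

$$\gamma_i=\min\Big\{\sum_{j\in D}M_{ij}:\ D\text{ is rooted at }i\Big\}.$$

*Theorem 1:* $M$ is exact on $\mathcal G$ if and only if $\gamma_i>0$ for all $i$. In that case $g_i\ge\gamma_i$ for every problem on $\mathcal G$ and every policy. If some $\gamma_i<0$, there is a problem on $\mathcal G$, with non-constant $V$, on which (2) converges to the worst cost from every $\theta_0$.

*Proof:* Fix a policy and a state $i$. Let $h_j$ be the probability of ever visiting $i$ from $j$, so that $h_i=1$ and $N_{ji}=h_jN_{ii}$.

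For $0<t\le1$, the set $D_t=\{j:h_j\ge t\}$ is rooted at $i$. Otherwise, for some $j\in D_t$, every trajectory from $j$ to $i$ would first visit a state with $h<t$. The strong Markov property would then give $h_j<t$. Since $h=\int_0^1\mathbf 1_{D_t}\,dt$,

$$g_i=N_{ii}\int_0^1\sum_{j\in D_t}M_{ij}\,dt\ \ge\ N_{ii}\gamma_i.$$

As $N_{ii}\ge1$, Lemma 1 proves sufficiency.

Conversely, let $D$ attain $\gamma_i\le0$. Let each state of $D\setminus\{i\}$ move deterministically along a shortest path to $i$ within $D$. Let all other states, including $i$, stop. Take all action sets to be $[0,1]$, with $c_i(z)=z$ and all other costs zero. Then $V(\theta)=\theta(i)\mathbf 1_D$, and (2) becomes

$$\theta_{k+1}(i)=\Gamma_i\big(\theta_k(i)-a_k\sigma_{k,i}\gamma_i\big).$$

If $\gamma_i=0$, this coordinate never moves. If $\gamma_i<0$, it converges to the worst action, 1. □

A nonnegative $M$ with positive diagonal is thus exact on every graph. State aggregation is an example, and nonnegativity plays a similar role for the averagers of [12].

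The theorem also covers finite-horizon problems with separate features at each stage. A rooted set contains no other state from the stage of its root, so $\gamma_i=\Pi_{ii}$, and any nonzero feature vectors suffice. In stopping-time problems, the negative entries of $\Pi$ matter.

## III. Polynomial Critics: Birth-Death Problems

In this section $\Pi$ is the orthogonal projection onto polynomials of degree less than $K$ on $S$. The features used in [1] span this space, with $K=4$. The birth-death graph has edges $i\to i\pm1$, and its sets rooted at $i$ are the intervals containing $i$.

*Theorem 2:* Let $K^2\le n$. For all $1\le u\le i\le v\le n$,

$$\sum_{j=u}^v\Pi_{ij}\ \ge\ \frac{\Pi_{ii}}{18}\ >\ 0.\tag{3}$$

Consequently, on every birth-death problem, recursion (2) with $M=\Pi$ satisfies $V(\theta_k)\to V^*$ w.p. 1 from every $\theta_0$.

Inequality (3) says that the least-squares fit to the indicator of an interval is positive throughout that interval. The case $u=v=i$ shows that it is sharp up to the constant. For trigonometric polynomials, the corresponding positivity follows from the Fejér–Jackson inequality $\sum_{r=1}^m\frac{\sin rx}{r}>0$ on $(0,\pi)$; see [13] for its history and its relatives for Jacobi polynomials. We do not know of an earlier statement of (3).

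The proof writes each term $2(j-i)\Pi_{ij}$ as an increment of a convex quadratic function, and then sums by parts. We begin with the identities this requires.

Put $\bar x=n+1-x$. Let $\chi_r$ be the orthonormal (discrete Chebyshev) polynomials on $S$, and let $R(x,y)=\sum_{r<K}\chi_r(x)\chi_r(y)$. Then $\Pi_{ij}=R(i,j)$ and $R(\bar x,\bar y)=R(x,y)$. Also $\sum_{j\in S}R(x,j)f(j)=f(x)$ whenever $\deg f<K$.

With $\rho=\sqrt{1+R(n+1,n+1)}$, define four polynomials in $x$:

$$\beta_x=\frac{R(x,n+1)}{\rho},\qquad\alpha_x=(-1)^{K-1}\beta_{\bar x},\qquad A_x=\frac{x\alpha_x}{K},\qquad B_x=\frac{\bar x\beta_x}{K}.$$

Note that $\alpha_x=(-1)^{K-1}R(x,0)/\rho$. The zeros of $\chi_{K-1}$ lie in $[1,n]$, so $\alpha$ and $\beta$ have degree $K-1$. They also have the same leading coefficient. Finally, put

$$\kappa_i=i\alpha_i^2+\bar i\beta_i^2-K\alpha_i\beta_i,\qquad T_i=2\Pi_{ii}-\alpha_i^2-\beta_i^2.$$

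Parts (a) and (b) below are forms of classical identities for Hahn polynomials. We derive them to fix the normalization.

*Lemma 2:*

(a) $A_x-A_{x-1}=\beta_x$ and $B_{x+1}-B_x=-\alpha_x$.

(b) $(y-x)R(x,y)=K(A_yB_x-A_xB_y)$.

(c) $T_i\ge2\kappa_i$ for $i\in S$.

*Proof:* (a) By the reproducing property at $0$ and at $n+1$, both $A$ and $B$ are orthogonal on $S$ to polynomials of degree at most $K-2$. Since $A_0=0$, for $\deg f<K$ we have

$$\sum_{j\in S}(A_j-A_{j-1})f(j)=A_nf(n+1)-\sum_{j\in S}A_j\big(f(j+1)-f(j)\big)=A_nf(n+1).$$

Hence $A_x-A_{x-1}=A_n\rho\,\beta_x$. Comparing leading coefficients gives $A_n\rho=1$. The second identity follows from $B_x=(-1)^{K-1}A_{\bar x}$.

(b) By (a), $A_{n+1}=1/\rho+(\rho^2-1)/\rho=\rho$, while $B_{n+1}=0$. So $A,B$ form a basis of the two-dimensional space of polynomials of degree at most $K$ that are orthogonal to those of degree at most $K-2$. By the Christoffel–Darboux formula [14], $(y-x)R(x,y)$ is a constant multiple of the determinant formed from any basis of this space. Setting $y=n+1$ shows that the constant is $K$.

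(c) Let $\tilde R$ be the kernel of the same polynomial space on $\{1,\dots,n+1\}$. Adjoin either $n+1$ or $0$ to $S$, and apply the Sherman–Morrison formula to the Gram matrix. This gives

$$\tilde R(x,y)=R(x,y)-\beta_x\beta_y,\qquad\tilde R(x+1,y+1)=R(x,y)-\alpha_x\alpha_y.$$

Thus $T_i=\tilde R(i,i)+\tilde R(i+1,i+1)$. This is at least $2\tilde R(i,i+1)$, because $\tilde R$ is positive semidefinite.

By (a) and (b), $R(i,i+1)=\bar i\beta_i\beta_{i+1}+i\alpha_i^2$. Also $(\bar i-1)\beta_{i+1}=KB_{i+1}=\bar i\beta_i-K\alpha_i$. Therefore

$$\tilde R(i,i+1)=(\bar i-1)\beta_i\beta_{i+1}+i\alpha_i^2=\kappa_i.\qquad□$$

*Proof of Theorem 2:* Fix $i$. Since $K^2\le n\le i\bar i$, we have $K|\alpha_i\beta_i|\le\frac12(i\alpha_i^2+\bar i\beta_i^2)$. With Lemma 2(c), this gives

$$\alpha_i^2+\beta_i^2\le2\kappa_i\le T_i,\qquad\text{and hence}\qquad\Pi_{ii}\le T_i.\tag{4}$$

*Step 1: summation by parts.* Define

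$$\Psi_j(t)=\bar j\,(A_t-A_i)^2+j\,(B_{t+1}-B_i)^2+K(A_tB_{t+1}-A_iB_i).$$

By Lemma 2(a), as $t$ goes from $j-1$ to $j$ the three terms increase respectively by

$$KB_j(A_j+A_{j-1}-2A_i),\qquad-KA_j(B_{j+1}+B_j-2B_i),\qquad K(A_jB_{j+1}-A_{j-1}B_j).$$

Adding these and using Lemma 2(b),

$$\Psi_j(j)-\Psi_j(j-1)=2K(A_jB_i-A_iB_j)=2(j-i)\Pi_{ij}.\tag{5}$$

Since $\Psi_j(t)$ is affine in $j$, for $t>i$ we have

$$\frac{\Psi_t(t)}{t-i}-\frac{\Psi_{t+1}(t)}{t+1-i}=\frac{\Psi_i(t)}{(t-i)(t+1-i)}.$$

Moreover, $\Psi_{i+1}(i)=(i+1)\alpha_i^2-KA_i\alpha_i=\alpha_i^2$. Let $d=v-i\ge1$. Dividing (5) by $j-i$ and summing yields

$$2\sum_{j=i+1}^v\Pi_{ij}=-\alpha_i^2+\sum_{t=i+1}^{v-1}\frac{\Psi_i(t)}{(t-i)(t+1-i)}+\frac{\Psi_v(v)}{d}.\tag{6}$$

The coefficients in the middle sum add up to $1-1/d$.

*Step 2: a lower bound on $\Psi_j$.* Put $X=A_t-A_i$ and $Z=B_{t+1}-B_i$. Then

$$\Psi_j(t)=\bar jX^2+jZ^2+KXZ+K(B_iX+A_iZ).$$

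For $j\in S$, the hypothesis $K^2\le n$ gives

$$4j\bar j-K^2\ \ge\ 4j\bar j-n-\tfrac34\ =\ 4(j-\tfrac14)(\bar j-\tfrac14)\ >\ 0.$$

The quadratic part is therefore positive definite. Minimizing over all real $X,Z$ gives

$$\Psi_j(t)\ge-\frac{F(j)}{4j\bar j-K^2},\qquad F(x)=K^2\big(\bar xA_i^2+xB_i^2-KA_iB_i\big).$$

The function $F$ is affine, and $F(i)=i\bar i\kappa_i$. It is nonnegative wherever $4x\bar x\ge K^2$, in particular on $[\frac14,n]$. Hence $F(x)/(x-\frac14)$ is nonincreasing for $x>\frac14$. For $i\le j\le n$ we obtain

$$\Psi_j(t)\ge-\frac{i\bar i\,\kappa_i}{4(i-\frac14)(\bar j-\frac14)}.\tag{7}$$

*Step 3: combining the bounds.* Since $\bar i=\bar v+d$ and $\bar v\ge1$,

$$\frac{1-1/d}{\bar i-\frac14}+\frac{1/d}{\bar v-\frac14}=\frac1{\bar i-\frac14}\Big(1+\frac1{\bar v-\frac14}\Big)\le\frac{7/3}{\bar i-\frac14}.$$

Also $i/(i-\frac14)\le\frac43$, and $\bar i/(\bar i-\frac14)\le\frac87$ because $\bar i\ge2$. Substituting (7) into (6),

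$$2\sum_{j=i+1}^v\Pi_{ij}\ \ge\ -\alpha_i^2-\tfrac14\cdot\tfrac43\cdot\tfrac87\cdot\tfrac73\,\kappa_i\ =\ -\alpha_i^2-\tfrac89\kappa_i.$$

This bound also holds for $v=i$, when the sum is empty. The reflection $x\mapsto\bar x$ exchanges $\alpha^2$ with $\beta^2$ and preserves $\kappa$, so

$$2\sum_{j=u}^{i-1}\Pi_{ij}\ge-\beta_i^2-\tfrac89\kappa_i.$$

Adding $2\Pi_{ii}$ to the sum of these two bounds and using (4),

$$2\sum_{j=u}^v\Pi_{ij}\ \ge\ T_i-\tfrac{16}9\kappa_i\ \ge\ \tfrac19T_i\ \ge\ \tfrac19\Pi_{ii}.$$

Since $\Pi_{ii}\ge\chi_0^2=1/n$, this proves (3). Convergence follows from Theorem 1. □

The theorem places no demand on the quality of the fit. Given birth-death transitions, a policy $\theta^*$ and a vector $y$, the costs

$$c_i(z)=y_i-\sum_jp_{ij}(z)y_j+(z-\theta^*(i))^2$$

have $V^*=y$. If $y$ is orthogonal to the features, then $\Pi V^*=0$, and the actor still converges to $\theta^*$.

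The case $K=1$ is ordinary SPSA on $J/n$. For larger $K$, (3) also bounds the noise that the perturbations at other states create at state $i$. At an interior policy, with exact costs-to-go and $\delta_k\to0$, this noise has variance

$$\sum_{j\ne i}(\Pi N)_{ij}^2q_j^2\le\|q\|_\infty^2\|N\|_2^2\,\Pi_{ii}.$$

Its ratio to $g_i^2$ is at most $324\|q\|_\infty^2\|N\|_2^2/\Pi_{ii}$. This bound improves as features are added, since $\Pi_{ii}$ is nondecreasing in $K$ and has average $K/n$.

## IV. Policy-Dependent Critics: General Problems

For unrestricted transitions, the condition of Theorem 1 reads

$$M_{ii}>\nu_i:=\sum_{j\ne i}\max(-M_{ij},0)\qquad\text{for all }i.$$

For polynomials of fixed degree two or more and large $n$, no fixed choice of weights achieves this. The proof borrows Korovkin's use of the test functions $1,x,x^2$ [15].

*Proposition 1:* Let $M$ be an idempotent matrix of rank $K$ whose range contains the polynomials of degree at most 2. If $n\ge256(K+1)^4$, then $M$ is not exact on the complete graph.

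*Proof:* Suppose it is. Then $\sum_i\nu_i<\operatorname{tr}M=K$. Take $K+1$ disjoint blocks of $3h$ consecutive states, where

$$h=\Big\lfloor\frac{n}{3(K+1)}\Big\rfloor\ge\frac n{4(K+1)}.$$

The middle third of each block contains a state $i$ with $\nu_i<K/h$. Since $M$ reproduces quadratics, $\sum_jM_{ij}=1$ and $\sum_jM_{ij}(j-i)^2=0$. The positive entries of row $i$ outside its block thus sum to at most $\nu_in^2/h^2$. The absolute values of all its entries outside the block sum to at most

$$2\nu_in^2/h^2<128K(K+1)^3/n<\tfrac12.$$

Summing the $K+1$ selected rows over the $K+1$ blocks therefore gives a strictly diagonally dominant matrix. This contradicts $\operatorname{rank}M=K$. □

On-policy TD critics do not repair this. Suppose that trajectories start from a positive distribution $\mu$. The limit of TD($\lambda$) is then (cf. [16])

$$\hat V=\Phi(\Phi^TL\Phi)^{-1}\Phi^TLV,\qquad L=\operatorname{diag}(N^T\mu)(I-\lambda P)^{-1}(I-P).$$

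The next result makes the objection in [1] rigorous. It applies even to the problems on which Theorem 2 guarantees success.

*Proposition 2:* Let $2\le K<n$, let $\Phi$ have no zero row, and let $\lambda\in[0,1]$. Replace $MY_k^\pm$ in (2) by $\hat V(\theta_k^\pm)$. There is a birth-death problem, with non-constant $V$, on which the recursion converges to the worst cost from every $\theta_0$.

*Proof:* Put $H=\Phi(\Phi^T\operatorname{diag}(\mu)\Phi)^{-1}\Phi^T$, so that $H_{ii}>0$ and $\Pi_\mu=H\operatorname{diag}(\mu)$. For $P=te_ie_j^T$ with $t$ small, write $\hat V=M(t)V$. At $t=0$,

$$L'=\mu_i\big(e_j-(1-\lambda)e_i\big)e_j^T,\qquad M'=HL'(I-\Pi_\mu).$$

Therefore

$$e_i^TM'(0)=\mu_i\big[H_{ij}-(1-\lambda)H_{ii}\big]\,e_j^T(I-\Pi_\mu).\tag{8}$$

Suppose that (8) vanishes whenever $|i-j|\le1$. Since $K<n$, some row $j$ of $I-\Pi_\mu$ is nonzero. Taking $i=j$ gives $\lambda=0$. Taking $i$ adjacent to $j$ gives $H_{ij}=H_{ii}>0$, so row $i$ of $I-\Pi_\mu$ is also nonzero. By propagation, $H_{ii}=H_{ij}=H_{jj}$ for all adjacent states. All rows of $\Phi$ are then equal, contradicting $K\ge2$.

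We may thus choose $|i-j|\le1$ and a vector $y$ with $e_i^TM'(0)y=-1$. With actions in $[0,1]$, set

$$P_\theta=\epsilon\,\theta(i)e_ie_j^T,\qquad c_\theta=(I-P_\theta)y+\eta\,\theta(i)e_i.$$

Then $V=y+\eta\,\theta(i)Ne_i$, so $V_i$ increases strictly with $\theta(i)$ and the other components are constant. Choose $\epsilon>0$ small, and then $\eta>0$ small, so that $\partial_i\hat V_i\le-\epsilon/4$ throughout $[0,1]$. The recursion then drives $\theta(i)$ to 1. □

Dependence on the policy can nevertheless be useful, provided the *same* weights serve for both $\theta_k^+$ and $\theta_k^-$. Reweighting has been used to stabilize off-policy TD and to bound its error [17], [18]. Here it eliminates the effect of approximation error on the limiting policy.

*Theorem 3:* Let $\Phi$ have no zero row.

(a) For every nonnegative matrix $P$ with spectral radius below 1, there is a positive probability vector $w$ such that all diagonal entries of $\Pi_w(I-P)^{-1}$ are positive.

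(b) For every problem there is a measurable rule $\theta\mapsto w(\theta)$, taking finitely many values, such that (2) with $M_k=\Pi_{w(\theta_k)}$ gives $V(\theta_k)\to V^*$ w.p. 1.

*Proof:* (a) Write $N=(I-P)^{-1}$. We use a known consequence of diagonal stability [19]:

$$Q\succeq0,\ Q\ne0\quad\Longrightarrow\quad(QN)_{ii}>0\ \text{ for some }i.\tag{9}$$

To verify it, put $x=N\mathbf 1$, $y=N^T\mathbf 1$, $\Xi=\operatorname{diag}(y_i/x_i)$ and $C=\Xi(I-P)$. The symmetric matrix $C+C^T$ has nonpositive off-diagonal entries and maps the positive vector $x$ to the positive vector $\Xi\mathbf 1+\mathbf 1$. It is therefore positive definite, and so is $C^{-1}+C^{-T}$. Hence $\sum_i(QN)_{ii}/\Xi_{ii}=\operatorname{tr}(QC^{-1})>0$, which proves (9).

We now concentrate the weight on the states of least gain, in the spirit of the equivalence theorem of optimal design [20]. For $0<\epsilon<1/n$, let $\Omega_\epsilon$ be the set of probability vectors with all entries at least $\epsilon$. Put $g_i(w)=(\Pi_wN)_{ii}$.

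Apply Brouwer's theorem to the map that sends $w$ to the Euclidean projection of $w-g(w)$ onto $\Omega_\epsilon$. A fixed point $w^\epsilon$ minimizes the linear function $\langle g(w^\epsilon),\cdot\rangle$ over $\Omega_\epsilon$. Consequently,

$$w_i^\epsilon>\epsilon\quad\Longrightarrow\quad g_i(w^\epsilon)=\min_jg_j(w^\epsilon).\tag{10}$$

It remains to show that this minimum is positive for some $\epsilon$. With $W_\epsilon=\operatorname{diag}(w^\epsilon)$, write

$$Q_\epsilon=W_\epsilon\Pi_{w^\epsilon}=W_\epsilon^{1/2}O_\epsilon W_\epsilon^{1/2},$$

where $O_\epsilon$ is an orthogonal projection. Along some sequence $\epsilon\to0$, we have $w^\epsilon\to w$ and $O_\epsilon\to O$. With $W=\operatorname{diag}(w)$, it follows that $Q_\epsilon\to Q=W^{1/2}OW^{1/2}\succeq0$.

From $Q_\epsilon\Phi=W_\epsilon\Phi$ we get $Q\Phi=W\Phi$. This is nonzero because $\Phi$ has no zero row. By (9), $(QN)_{ii}>0$ for some $i$. For this $i$ we must have $w_i>0$, since otherwise row $i$ of $Q$ vanishes.

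Now $w_i^\epsilon g_i(w^\epsilon)=(Q_\epsilon N)_{ii}$. Far enough along the sequence, both $w_i^\epsilon>\epsilon$ and $g_i(w^\epsilon)>0$ therefore hold. By (10), all gains at $w^\epsilon$ are positive.

(b) By continuity, the weights supplied by (a) for $P_\theta$ keep all gains above a positive constant on a relatively open neighborhood of $\theta$. Cover $U$ by finitely many such neighborhoods, and use the weights of the first one that contains the current policy. Lemma 1 applies. □

The weights in Theorem 3 depend on the transition probabilities but not on the costs. The proof establishes existence only, and gives no efficient method of finding them.

## V. Application to Flow Control

Consider the queue of [1]. It has buffer size 1000, service rate 2, uncontrolled arrival rate 0.2 and controlled rate $z\in[0.05,4.5]$. The process stops on reaching the middle third of the buffer. We treat the states there as stopping at once with zero cost.

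Suppose that the controller acts at every event of the uniformized queue. Away from the boundaries, the queue length rises with probability $(0.2+z)/6.7$ and falls with probability $2/6.7$. The expected distance of the next state from the midpoint is affine in $z$, so with this cost we have a birth-death problem with $n=1001$. By Theorem 2, recursion (2) reaches the optimal cost with the four polynomial features of [1], and indeed with any $K\le31$. The experiment in [1] observes the queue at fixed intervals, which allows longer jumps, and Theorem 2 does not cover that version.

The restriction on jumps matters. Add to the birth-death graph the single edge $n\to1$, which represents flushing a full buffer. For $K=2$,

$$\Pi_{1j}=\frac{2(2n+2-3j)}{n(n+1)}.$$

The set $D=\{1,n-2,n-1,n\}$ is now rooted at 1, and

$$\sum_{j\in D}\Pi_{1j}=\frac{2(14-n)}{n(n+1)}.$$

For $n\ge15$, Theorem 1 gives a problem on this graph on which the actor converges to the worst cost.

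The same happens for every fixed even $K$ once $n$ is large. The discrete Chebyshev polynomials converge after rescaling to the Legendre polynomials, so $n\Pi_{11}\to K^2$, and $n\Pi_{1,n-r}\to-K$ for each fixed $r$. The rooted set consisting of state 1 and the last $K+1$ states therefore has a sum asymptotic to $-K/n$.

## VI. Conclusions

Under Assumptions 1 and 2, the ideal recursion of [1] is guaranteed to reach the optimum on a transition graph exactly when each row of the projection has a positive sum over every set rooted at its state. Polynomial critics with $K\le\sqrt n$ have this property on birth-death problems, whatever their approximation error. With arbitrary transitions a fixed projection can fail, but suitable weights shared by the two perturbed evaluations exist for any feature matrix without a zero row.

Two questions remain open. The first is whether the interval sums in (3) stay positive for all $K\le n$; our lower bound on $\Psi_j$ breaks down near the ends of $S$ when $K$ is much larger than $\sqrt n$. The second is whether the weights of Theorem 3 can be learned efficiently from simulation.
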